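# Sharp Geometric Limits on Global Score Regularity in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of guided diffusion models often need a globally Lipschitz score or a log-concave noisy density. Zhan, Li and Sugiyama use Gaussian mollification to obtain these properties for certain data on linear subspaces, and leave the nonlinear case open. We show how far such guarantees can extend. Suppose the support of the data is a closed $d$-dimensional manifold of reach $\tau$. At every noise level $\sigma$, the supremum of the top eigenvalue of the log-density Hessian is at least $\tau^2/((d+1)\sigma^4)-1/\sigma^2$. Hence log-concavity requires $\sigma\ge\tau/\sqrt{d+1}$. The bound needs no density assumption and does not depend on the ambient dimension. Among connected manifolds, it is attained only on the round sphere. For generic embeddings of codimension at least two, log-concavity requires $\sigma>\tau/\sqrt2$. We also answer negatively the question of whether Lipschitz continuity extends to non-compact manifolds. For bi-Lipschitz isometric embeddings of a Gaussian latent variable whose curvature vanishes at infinity, the score is globally Lipschitz only if the embedding is affine. For Fourier-feature embeddings with an invertible linear part, it is globally Lipschitz exactly when the frequencies are commensurable.

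## 1 Introduction

Diffusion models generate data by following the score of a Gaussian-smoothed data distribution (Song et al., 2021). Many convergence proofs compare two trajectories by Grönwall's inequality, and so need a bound on the derivative of the score over the whole space (De Bortoli, 2022). Global bounds are particularly convenient for guidance, because a guided trajectory need not remain where the noisy data are typical.

Zhan et al. follow this route to study the guidance scale. They place the classes on linear subspaces and mollify their mixture with a Gaussian of width $\sigma$. Under further assumptions, the result is strongly log-concave with a Lipschitz score. They then extend their model to nonlinear manifolds, and name two obstacles to extending their theory: log-concavity is not guaranteed on compact manifolds, and Lipschitz continuity is open on non-compact ones.

In this work, we show that the geometry of the support forces both obstacles, and we quantify them. The starting observation is that posterior means fill the convex hull of the data. A mean far from the data requires a large posterior variance, which gives a large log-density Hessian. However, this variance could be spread over all $D$ ambient directions, so the resulting bound loses a factor of $D$. Our main step is a fixed-point argument that finds a limit of posteriors whose mean is far from the manifold and whose covariance has rank at most $d+1$.

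Our contributions are as follows.

1. For every distribution whose support is a closed $d$-manifold of reach $\tau$, the supremum of the posterior covariance norm is at least $\tau^2/(d+1)$ at every noise level. Among connected manifolds, equality is possible only on a round sphere (Theorem 5).

2. For generic embeddings of codimension at least two, the bound improves to more than $\tau^2/2$, whatever the dimensions (Theorem 7).

3. If the closed manifold has a nontrivial $k$-th homotopy group, the bound $\tau^2/(k+1)$ holds as $\sigma\to0$. It is sharp for $1\le k\le d/2$ and yields a sphere theorem (Theorem 8 and Corollary 9).

4. For two classes of non-compact manifolds with Gaussian latent variables, asymptotically flat bi-Lipschitz embeddings and Fourier-feature embeddings, we determine exactly when the score is globally Lipschitz (Theorems 10 and 11).

Sections 2 and 3 cover earlier work and background. Section 4 develops the geometry of posteriors. Section 5 treats compact supports, Section 6 treats non-compact ones, and Section 7 concludes. Notation and deferred proofs are in the appendices.

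## 2 Related Works

**Upper bounds:** If the data lie in a ball of radius $R$, every posterior covariance has norm at most $R^2$, so the smoothed density is log-concave for $\sigma\ge R$ (Bardet et al., 2018). Brigati & Pedrotti (2024) proved eventual log-concavity for log-Lipschitz perturbations of strongly log-concave measures. Stéphanovitch (2026) gave dimension-free Lipschitz estimates under regularity assumptions on the density. For every law, a bound of order $D/\sigma^2$ holds at typical noisy points (arXiv:2612.37978). Our lower bounds concern the supremum over all points.

**Lower bounds:** The closest results are the following three. De Bortoli (2022) showed that, under smoothness assumptions, a global Hessian bound of order $\sigma^{-2}$ forces a compact support to be convex. Mooney et al. (2024) exhibited a planar domain with Hessian of order $\sigma^{-4}$ on its medial axis. Brigati & Pedrotti (2024) found the log-concavity threshold for two atoms, and used atoms with growing gaps to build a law on $\mathbb R$ whose score is never Lipschitz. Lemma 1 is a multidimensional form of their gap argument. To our knowledge, no earlier bound gives a sharp constant in terms of reach and intrinsic dimension, or an equality case. Our non-compact counterexamples have no gaps: they are smooth isometric images of a Gaussian.

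**Geometric tools:** We use the mean parametrization of exponential families (Barndorff-Nielsen, 1978), the size of singular sets of convex functions (Anderson & Klee, 1952; Alberti & Ambrosio, 1999), and reach (Federer, 1959). Measuring non-convexity by the variance of representing measures goes back to Cassels (1975). The link between the medial axis and the topology of neighborhoods is classical in manifold reconstruction (Chazal & Lieutier, 2005), and the generic structure of convex hulls is a classical topic in singularity theory (Zakalyukin, 1977).

## 3 Background

### 3.1 Score Regularity and Posterior Covariance

Let $\mu\in\mathcal P(\mathbb R^D)$ have support $S$, and let $K$ be the closed convex hull of $S$. Write $q_\sigma$ for the density of $\mu*\mathcal N(0,\sigma^2I)$. The posterior of the data given the observation $x=\sigma^2\theta$ is

$$\nu_\theta(dy)\propto\exp\Big(\langle\theta,y\rangle-\frac{\|y\|^2}{2\sigma^2}\Big)\mu(dy).$$

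Differentiating under the integral gives the standard identity

$$\nabla^2\log q_\sigma(x)=\sigma^{-4}\operatorname{Cov}(\nu_\theta)-\sigma^{-2}I. \tag{1}$$

Define $\Lambda_\sigma(\mu):=\sup_\theta\|\operatorname{Cov}(\nu_\theta)\|_{\rm op}$. By (1),

$$\nabla\log q_\sigma\text{ is globally Lipschitz}\iff\Lambda_\sigma<\infty,\qquad q_\sigma\text{ is log-concave}\iff\Lambda_\sigma\le\sigma^2. \tag{2}$$

Zhan et al. mollify only within the span of the data. This changes neither property, since the remaining directions contribute an independent Gaussian factor.

Let $p_t$ be the density of the forward process $\sqrt{\alpha_t}X_0+\sqrt{1-\alpha_t}\,\xi$, where $X_0\sim\mu$, $\xi$ is an independent standard Gaussian, and $\alpha_t=e^{-2t}$. With $\sigma_t^2=e^{2t}-1$, rescaling (1) gives

$$\sup_x\lambda_{\max}\big(\nabla^2\log p_t(x)\big)=\frac{\alpha_t\Lambda_{\sigma_t}}{(1-\alpha_t)^2}-\frac1{1-\alpha_t}. \tag{3}$$

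### 3.2 Reach and Fixed Points

Let $\mathcal M$ be a compact $C^2$ submanifold of $\mathbb R^D$. Its *reach* $\tau>0$ is the largest number such that every $q$ with $\operatorname{dist}(q,\mathcal M)<\tau$ has a unique nearest point $\Pi(q)\in\mathcal M$. We use three classical facts.

- **(F1)** $\Pi$ is continuous on $\{\operatorname{dist}(\cdot,\mathcal M)<\tau\}$ (Federer, 1959, Theorem 4.8).
- **(F2)** If $0<\operatorname{dist}(q,\mathcal M)<\tau$ and $y=\Pi(q)$, then the open ball of radius $\tau$ centered at $y+\tau(q-y)/\|q-y\|$ is disjoint from $\mathcal M$ (same theorem).
- **(F3)** A continuous map $\mathcal M\to\mathcal M$ that is homotopic to a constant has Lefschetz number $1$, and hence has a fixed point (Hatcher, 2002, Theorem 2C.3).

## 4 Geometry of Posterior Distributions

In this section, we first relate posterior covariance to the convex hull (Section 4.1). We then replace the ambient dimension by the intrinsic one (Section 4.2).

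### 4.1 Posterior Means Fill the Convex Hull

A probability measure $\rho$ on $S$ with mean $\bar\rho$ satisfies

$$\operatorname{dist}(\bar\rho,S)^2\le\int\|y-\bar\rho\|^2\,d\rho\le\operatorname{rank}\operatorname{Cov}(\rho)\cdot\|\operatorname{Cov}(\rho)\|_{\rm op}. \tag{4}$$

Lemmas 1–3 are forms of standard facts; their proofs are in Appendix B.1.

**Lemma 1.** *If $\Lambda_\sigma(\mu)<\infty$, then every $p\in K$ is the mean of a probability measure $\rho$ on $S$ with $\operatorname{Cov}(\rho)\preceq\Lambda_\sigma I$. If $p$ maximizes a linear functional on $K$, then $\rho$ is concentrated on the maximizers of that functional in $S$.*

With (4), this gives $\Lambda_\sigma\ge\sup_{p\in K}\operatorname{dist}(p,S)^2/D$. To remove $D$, we need posteriors of low rank.

### 4.2 Low-Rank Limits of Posteriors

The next lemma says that a generic $k$-parameter family meets only singularities of order at most $k$.

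**Lemma 2.** *Let $H\colon\mathbb R^D\to\mathbb R$ be convex, and let $Q\subset\mathbb R^D$ be covered by finitely many Lipschitz images of $[0,1]^k$. For almost every $a\in\mathbb R^D$, we have $\dim\partial H(\theta)\le k$ for all $\theta\in Q+a$.*

**Lemma 3.** *Let $\nu$ be a probability measure with compact support $S$, and let $w\colon S\to\mathbb R$ be continuous. Put*

$$H(\theta)=\max_{y\in S}\{\langle\theta,y\rangle-w(y)\},\qquad G_{R,\theta}(dy)\propto e^{R(\langle\theta,y\rangle-w(y))}\nu(dy).$$

*If $R_n\to\infty$ and $\theta_n\to\theta$, every weak limit point of $G_{R_n,\theta_n}$ is concentrated on the maximizers defining $H(\theta)$. Its covariance has rank at most $\dim\partial H(\theta)$.*

These lemmas supply many low-rank limits. The difficulty is to find one whose mean is far from the manifold.

**Proposition 4.** *Let $\mathcal M$ be a compact $d$-dimensional $C^2$ submanifold of reach $\tau$, possibly with boundary. Let $\mu$ have compact support, and fix $\sigma>0$. There is a measure $\rho$ in the weak closure of $\{\nu_\theta\}_{\theta\in\mathbb R^D}$ such that*

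$$\operatorname{rank}\operatorname{Cov}(\rho)\le d+1,\qquad\operatorname{dist}(\bar\rho,\mathcal M)\ge r:=\min\Big\{\tau,\ \max_{p\in K}\operatorname{dist}(p,\mathcal M)\Big\}.$$

*Proof sketch.* Let $p\in K$ be farthest from $\mathcal M$. For $y\in\mathcal M$, tilt the data strongly in the direction $p-y$, and project the resulting mean onto $\mathcal M$. These directions contract to a point through a $(d+1)$-parameter family. If the claim failed, Lemmas 2 and 3 would make the projection well defined along a generic translate of this family. We would obtain a null-homotopic self-map of $\mathcal M$. At a fixed point $y$, the mean lies beyond $p$ as seen from $y$, yet $y$ is its nearest point on $\mathcal M$. So the mean is far from $\mathcal M$ after all. The full proof is in Appendix B.2. □

## 5 Main Results: Lower Bounds on Compact Manifolds

We prove a universal bound (Section 5.1), and then improve it using genericity (Section 5.2) and topology (Section 5.3).

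**Assumption I.** *$\mathcal M\subset\mathbb R^D$ is a closed (compact, without boundary) $C^2$ submanifold of dimension $d\ge1$ and reach $\tau$.*

### 5.1 Sharp Bound at Every Noise Level

We allow the support to be merely close to $\mathcal M$. This covers bounded perturbations and dense finite samples.

**Theorem 5.** *Under Assumption I, suppose that $S=\operatorname{supp}\mu$ is within Hausdorff distance $\varepsilon\in[0,\tau)$ of $\mathcal M$.*

*(a) For every $\sigma>0$,*

$$\Lambda_\sigma(\mu)\ge\frac{(\tau-\varepsilon)^2}{d+1}.$$

*(b) Equality holds for every $\sigma$ if $\mathcal M$ is a round $d$-sphere and $\mu$ is uniform on its concentric rescaling of radius $\tau-\varepsilon$.*

*(c) If $\varepsilon=0$, $\mathcal M$ is connected, and equality holds for one $\sigma$, then $\mathcal M$ is a round sphere of radius $\tau$ in an affine $(d+1)$-plane.*

*Proof of (a).* We first show that some point of $K$ is at distance at least $\tau$ from $\mathcal M$. Let $P_K$ be the nearest-point map onto $K$, which moves points of $\mathcal M$ by at most $\varepsilon$. The maps $y\mapsto\Pi((1-t)y+tP_Ky)$ form a homotopy from the identity of $\mathcal M$ to $\Pi\circ P_K$. If every point of $K$ were at distance less than $\tau$ from $\mathcal M$, the latter map would factor through the convex set $K$. The identity would then be null-homotopic, contradicting $H_d(\mathcal M;\mathbb Z_2)\ne0$.

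Thus Proposition 4 applies with $r=\tau$. Covariance is weakly continuous on $\mathcal P(S)$, so the resulting $\rho$ has $\|\operatorname{Cov}(\rho)\|_{\rm op}\le\Lambda_\sigma$. By (4),

$$\tau\le\operatorname{dist}(\bar\rho,\mathcal M)\le\varepsilon+\operatorname{dist}(\bar\rho,S)\le\varepsilon+\sqrt{(d+1)\Lambda_\sigma}.\qquad\square$$

Parts (b) and (c) are proved in Appendix C.1. Combining the theorem with (2) and (3) gives the following.

**Corollary 6.** *Under Assumption I, let $\operatorname{supp}\mu=\mathcal M$. If $q_\sigma$ is log-concave, then $\sigma\ge\tau/\sqrt{d+1}$. Moreover, for every $t>0$,*

$$\sup_x\lambda_{\max}\big(\nabla^2\log p_t(x)\big)\ge\frac{\alpha_t\tau^2}{(d+1)(1-\alpha_t)^2}-\frac1{1-\alpha_t}.$$

*The uniform law on a round sphere attains both bounds.*

*Remark 1.* The affine hull of $\mathcal M$ has dimension at least $d+1$. Hence isotropic Gaussian noise in that hull can create log-concavity only if its root-mean-square norm is at least $\tau$.

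*Remark 2.* Suppose $S=\mathcal M$ has a boundary, as for the image of a latent ball. Proposition 4 and (4) still give $\Lambda_\sigma\ge\min\{\tau,\delta\}^2/(d+1)$, where $\delta=\max_{p\in K}\operatorname{dist}(p,\mathcal M)$. This is positive unless $\mathcal M$ is convex.

### 5.2 Generic Embeddings

In codimension at least two, the factor $1/(d+1)$ is exceptional. Recall that a *residual* set contains a countable intersection of open dense sets.

**Theorem 7.** *Let $N$ be a closed smooth manifold of dimension $d\ge1$, and let $D\ge d+2$. For a residual set of embeddings $f\colon N\to\mathbb R^D$ in the $C^\infty$ topology, every $\mu$ with support $f(N)$ satisfies*

$$\Lambda_\sigma(\mu)\ge\frac{d+2}{2(d+1)}\,\tau^2\qquad\text{for all }\sigma>0,$$

*where $\tau$ is the reach of $f(N)$. In particular, $q_\sigma$ is not log-concave for $\sigma\le\tau/\sqrt2$.*

*Proof sketch.* Generically, each supporting hyperplane touches the manifold at the vertices of a simplex. The measure in Proposition 4 lives on such a set, so some edge is long. We then apply Lemma 1 to the midpoint of that edge. The full proof is in Appendix C.2. □

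### 5.3 Topology and Small Noise

The points that witness Theorems 5 and 7 may be far from the data. For small noise, a topological hole produces a large Hessian near the convex hull, and the constant depends only on the size and dimension of the hole. Write $A^r=\{x:\operatorname{dist}(x,A)<r\}$.

**Theorem 8.** *Let $\mu$ have compact support $S$. Suppose that a continuous map $f\colon\mathbb S^k\to S$ is not null-homotopic in $S^r$. Then, for every $\varepsilon>0$,*

$$\liminf_{\sigma\to0}\ \sigma^4\sup_{x\in K^\varepsilon}\lambda_{\max}\big(\nabla^2\log q_\sigma(x)\big)\ge\frac{r^2}{k+1}.$$

*Proof.* We may shrink $\varepsilon$ so that $3\varepsilon<r$. Suppose the claim fails. By (1), there are $r'<r$ and $\sigma_n\to0$ such that all posteriors at observations in $K^\varepsilon$ have covariance norm at most $r'^2/(k+1)$.

In Lemma 3, take $\nu=\mu$ and $w(y)=\|y\|^2/2$. The posterior at $x$ is then $G_{\sigma^{-2},x}$, and the maximizers defining $H(x)$ are the points of $S$ nearest to $x$.

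Extend $f$ to a map from the closed ball $\mathbb B^{k+1}$ into $K$. Approximate the extension by a Lipschitz map, and translate it slightly using Lemma 2. This gives a continuous $u\colon\mathbb B^{k+1}\to K^\varepsilon$ such that $\|u-f\|<\varepsilon$ on $\mathbb S^k$ and $\dim\partial H(u(b))\le k+1$ for every $b$.

Let $g_n(b)$ be the posterior mean at $u(b)$ for noise level $\sigma_n$. If $b_n\to b$, any limit point $\rho$ of the corresponding posteriors has covariance rank at most $k+1$ by Lemma 3. Thus $\operatorname{dist}(\bar\rho,S)\le r'$ by (4). If also $b\in\mathbb S^k$, then $\rho$ lives on the points nearest to $u(b)$, which are within $2\varepsilon$ of $f(b)$.

By compactness, for large $n$ we have $g_n(\mathbb B^{k+1})\subset S^r$ and $\|g_n-f\|<3\varepsilon$ on $\mathbb S^k$. The straight-line homotopy from $f$ to $g_n|_{\mathbb S^k}$ stays in $S^r$. So $f$ is null-homotopic in $S^r$, a contradiction. □

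**Corollary 9.** *Under Assumption I, let $\mathcal M$ be connected, $d\ge2$, and $\operatorname{supp}\mu=\mathcal M$. If $\pi_k(\mathcal M)\ne0$, then $\liminf_{\sigma\to0}\Lambda_\sigma\ge\tau^2/(k+1)$. Consequently,*

$$\liminf_{\sigma\to0}\Lambda_\sigma(\mu)<\frac{\tau^2}{\lfloor d/2\rfloor+1}\quad\Longrightarrow\quad\mathcal M\text{ is homotopy equivalent to }\mathbb S^d.$$

*The first constant is optimal for $1\le k\le d/2$, and the second is optimal for every $d\ge2$.*

*Proof.* The neighborhood $\mathcal M^\tau$ retracts onto $\mathcal M$, so Theorem 8 applies with $r=\tau$. Under the displayed inequality, $\pi_k(\mathcal M)=0$ for $1\le k\le\lfloor d/2\rfloor$. The Hurewicz theorem and Poincaré duality then make $\mathcal M$ a simply connected homology sphere, hence a homotopy sphere.

For optimality, take the uniform law on $\tau\mathbb S^k\times\tau\mathbb S^{d-k}$ with $1\le k\le d/2$. This manifold has reach $\tau$ and nontrivial $\pi_k$. Its posteriors are product measures, so Theorem 5(b) gives $\Lambda_\sigma=\tau^2/(k+1)$. □

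## 6 Non-Compact Extension

We now turn to the nonlinear model of Zhan et al., in which the data are an isometric image of a latent variable. We treat asymptotically flat embeddings (Section 6.1) and Fourier features (Section 6.2), and then return to unions of subspaces (Section 6.3).

**Assumption II.** *The map $\phi\colon\mathbb R^d\to\mathbb R^D$ is smooth, $J\phi^\top J\phi=I_d$, and $\|\phi(z)-\phi(z')\|\ge c\|z-z'\|$ for some $c>0$. The measure $\mu$ is the law of $\phi(Z)$, where $Z$ has support $\mathbb R^d$.*

### 6.1 Asymptotically Flat Manifolds

If $\phi$ is affine and $Z$ is strongly log-concave, the score is globally Lipschitz at every noise level (Zhan et al., Proposition 3). The next theorem is a converse.

**Theorem 10.** *Under Assumption II, suppose that there are points $z_n$ with*

$$\sup_{\|z-z_n\|\le n}\|D^2\phi(z)\|\to0.$$

*This holds, for example, if $D^2\phi$ vanishes at infinity. If $\nabla\log q_\sigma$ is globally Lipschitz for some $\sigma>0$, then $\phi$ is affine.*

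*Proof sketch.* Lemma 1 forces $K$ to be the product of a $d$-plane and a compact convex set $K_0$. It also forces the manifold to return to each exposed point of $K_0$ within a bounded distance of every location. On a large, nearly flat piece, this is possible only if $K_0$ is a point. The full proof is in Appendix D. □

For example, let $\phi$ parametrize by arc length the graph of any nonzero, smooth, compactly supported function on $\mathbb R$, and let $Z\sim\mathcal N(0,1)$. However small the bump is, no amount of Gaussian noise makes the score globally Lipschitz or the density log-concave.

### 6.2 Fourier-Feature Embeddings

Recurring curvature can be compatible with a Lipschitz score. Consider

$$\phi(z)=(Az,b(z)),\qquad b(z)=\big(a_j\cos\langle\omega_j,z\rangle,\ a_j\sin\langle\omega_j,z\rangle\big)_{j=1}^{n}, \tag{5}$$

where $A\in\mathbb R^{d\times d}$ is invertible, $a_j>0$, and $A^\top A+\sum_ja_j^2\omega_j\omega_j^\top=I_d$. This map satisfies the conditions of Assumption II. Call the frequencies *commensurable* if the period group

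$$\Gamma=\{z:\langle\omega_j,z\rangle\in2\pi\mathbb Z\text{ for all }j\}$$

spans $\mathbb R^d$.

**Theorem 11.** *Let $\mu$ be the law of $\phi(Z)$ with $\phi$ as in (5). Suppose $Z$ has density $e^{-V}$, where $mI\preceq\nabla^2V\preceq LI$ and $0<m\le L<\infty$. If the frequencies are commensurable, then $\nabla\log q_\sigma$ is globally Lipschitz for every $\sigma>0$. Otherwise, it is globally Lipschitz for no $\sigma>0$.*

*Proof.* Suppose that $\Lambda_\sigma<\infty$. For any $z$,

$$(Az,b(0))=\lim_{s\to\infty}\big[(1-s^{-1})\phi(0)+s^{-1}\phi(sz)\big]\in K.$$

This point maximizes the functional $(x',x'')\mapsto\langle b(0),x''\rangle$ on $K$. The maximizers in $S$ are exactly $\phi(\Gamma)$. By Lemma 1, $z$ is the mean of a measure on $\Gamma$. Hence $\Gamma$ spans $\mathbb R^d$.

Conversely, suppose $\Gamma$ spans. Then it contains a full-rank lattice $\Gamma_0$, with a bounded fundamental domain $U$. Given the observation $(x',x'')$, the posterior density of $Z$ is proportional to $e^{-W}g$, where

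$$W(z)=V(z)+\frac{\|x'-Az\|^2}{2\sigma^2}$$

and $g>0$ is $\Gamma_0$-periodic. We have $mI\preceq\nabla^2W\preceq L'I$ with $L'=L+\sigma^{-2}$.

Let $z_*$ minimize $W$, and write $Z=z_*+u+\gamma$ with $u\in U$ and $\gamma\in\Gamma_0$. Conditionally on $u$, the factor $g$ cancels. Keeping only $\gamma=0$ in the normalizing sum gives

$$\mathbb E\big[\|Z-z_*\|^2\mid x',x'',u\big]\le e^{L'\|u\|^2/2}\sum_{\gamma\in\Gamma_0}\|u+\gamma\|^2e^{-m\|u+\gamma\|^2/2}.$$

The right side is bounded over $u\in U$ and does not depend on the observation. Since $\phi$ is $1$-Lipschitz, $\Lambda_\sigma<\infty$. □

For example, take $Z\sim\mathcal N(0,1)$ and the unit-speed curve

$$\phi(z)=3^{-1/2}\big(z,\ \cos z,\ \sin z,\ \omega^{-1}\cos\omega z,\ \omega^{-1}\sin\omega z\big),\qquad\omega>0.$$

The score is globally Lipschitz if and only if $\omega$ is rational.

### 6.3 Unions of Subspaces

Lemma 1 also limits mollification in the original linear model.

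**Proposition 12.** *Let $\mathcal M_1\perp\mathcal M_2$ be nonzero subspaces, and let $S=S_1\cup S_2$ with $S_i\subset\mathcal M_i$. The following hold for every $\sigma>0$.*

*(a) If $S_i=\mathcal M_i$ for both $i$, then $\Lambda_\sigma=\infty$.*

*(b) If each $S_i$ is compact with $R_i=\max_{y\in S_i}\|y\|>0$, then $\Lambda_\sigma\ge(R_1^2+R_2^2)/4$.*

*Proof.* In (a), $K=\mathcal M_1\oplus\mathcal M_2$ contains points arbitrarily far from $S$, so Lemma 1 and (4) apply. In (b), choose $y_i\in S_i$ of norm $R_i$. The functional given by $y_1/R_1^2+y_2/R_2^2$ is maximized on $S$ only at $y_1$ and $y_2$. Applying Lemma 1 to their midpoint gives $\Lambda_\sigma\ge\|y_1-y_2\|^2/4$. □

*Remark 3.* Assumptions II and III of Zhan et al. together bound the Hessian of the mollified log-density, by their Corollary 4 and Lemma 6. By (a), these assumptions cannot both hold when the latent densities have full support. For the compactly supported variant in their Appendix E.2, part (b) shows that log-concavity needs $\sigma\ge\frac12\sqrt{R_1^2+R_2^2}$. Thus, for fixed data, the mollification term in their Theorem 11 cannot be sent to zero.

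## 7 Conclusion

We gave limits on the global score regularity that Gaussian smoothing can provide on nonlinear data manifolds. On a closed manifold, log-concavity needs noise of level at least $\tau/\sqrt{d+1}$, and the round sphere is the only connected extremal shape. On non-compact manifolds, a single bump or an irrational frequency can destroy global Lipschitz continuity at every noise level. A general nonlinear theory of the guidance scale therefore cannot rest on these two properties.

**Limitations:** Our bounds concern suprema of the Hessian, which may be approached in regions of very small probability. They do not give lower bounds on sampling error, and they do not imply that the sampling ODE is ill-posed. We do not know the optimal constant in Theorem 7. Theorems 10 and 11 settle two classes of non-compact manifolds, but do not classify all of them.

## A Notation

$\mathcal P(S)$ is the set of probability measures on $S$, with the weak topology. If $S$ is compact, this space is compact and metrizable, and the mean and covariance are continuous on it. We write $m(\theta)$ for the mean of $\nu_\theta$. The subdifferential of a convex function $H$ is $\partial H$, and the dimension of a convex set is that of its affine hull. The first two derivatives of $\phi$ are $J\phi$ and $D^2\phi$.

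## B Omitted Proofs in Section 4

### B.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* We may assume that $S$ has more than one point. First let $p$ be in the relative interior of $K$, and put $E=\operatorname{span}(K-p)$. For unit $e\in E$, the integral $\int\langle e,y-p\rangle_+\,d\nu_0$ is positive and continuous in $e$. It is therefore at least some $c_0>0$, and

$$\int e^{\langle\theta,y-p\rangle}\,d\nu_0\ge c_0\|\theta\|,\qquad\theta\in E.$$

The left side is finite and smooth, so it has a minimizer $\theta$ on $E$. There, $m(\theta)-p$ lies in both $E$ and $E^\perp$. Hence $\rho=\nu_\theta$ has mean $p$.

For general $p\in K$, take relative interior points $p_n\to p$ and the corresponding posteriors. Their second moments are bounded, so they are tight and their first moments are uniformly integrable. Any weak limit $\rho$ lives on $S$ and has mean $p$. By lower semicontinuity, $\int\langle e,y-p\rangle^2d\rho\le\Lambda_\sigma$ for each unit $e$.

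Finally, if $p$ maximizes $\langle v,\cdot\rangle$ on $K$, then $\langle v,p-y\rangle$ is nonnegative on $S$ and has $\rho$-mean zero. So it vanishes $\rho$-almost everywhere. □

*Proof of Lemma 2.* We may assume $k<D$. Following Alberti & Ambrosio (1999), consider the proximal map

$$P(x)=\arg\min_\theta\big\{H(\theta)+\tfrac12\|\theta-x\|^2\big\}.$$

It is $1$-Lipschitz, and $P(x)=\theta$ exactly when $x\in\theta+\partial H(\theta)$. Let $E_1,E_2,\dots$ list the $(D-k-1)$-planes obtained by fixing $k+1$ coordinates at rational values.

If $\dim\partial H(\theta)\ge k+1$, the projection of $\theta+\partial H(\theta)$ onto some $k+1$ coordinates has nonempty interior. So this set meets some $E_i$, and $\theta\in P(E_i)$. Every bad translation $a$ therefore lies in $\bigcup_i(P(E_i)-Q)$. This is covered by countably many Lipschitz images of subsets of $\mathbb R^{D-1}$, and so has measure zero. □

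*Proof of Lemma 3.* Put $F(y)=\langle\theta,y\rangle-w(y)$, and fix $\varepsilon>0$. For large $n$, we have $|\langle\theta_n-\theta,y\rangle|\le\varepsilon$ on $S$. Then

$$G_{R_n,\theta_n}\{F<H(\theta)-4\varepsilon\}\le\frac{e^{-R_n\varepsilon}}{\nu\{F>H(\theta)-\varepsilon\}}\to0,$$

where the denominator is positive because $\operatorname{supp}\nu=S$. This proves concentration on the maximizers. Each maximizer $y$ satisfies $H(\theta')\ge H(\theta)+\langle\theta'-\theta,y\rangle$ for all $\theta'$. Hence $y\in\partial H(\theta)$, which gives the rank bound. □

### B.2 Proof of Proposition 4

Let $h(\theta)=\max_{y\in K}\langle\theta,y\rangle$. We use Lemma 3 with $\nu=\nu_0$ and $w=0$, so that $H=h$ and $G_{R,\theta}=\nu_{R\theta}$.

Let $\mathcal T$ consist of the measures in the weak closure of $\{\nu_\theta\}$ whose covariance has rank at most $d+1$. This set is compact, and it is nonempty by Lemmas 2 and 3. Put

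$$r'=\max_{\rho\in\mathcal T}\operatorname{dist}(\bar\rho,\mathcal M).$$

Suppose that $r'<r$. Fix $0<\varepsilon<r-r'$ and a point $p\in K$ with $\operatorname{dist}(p,\mathcal M)\ge r$.

**(i) A family of tilts in general position.** The compact set

$$Q=\{t(p-y):y\in\mathcal M,\ t\in[0,1]\}$$

is covered by finitely many Lipschitz images of $[0,1]^{d+1}$. By Lemma 2, there is $a$ with $\|a\|\le\varepsilon$ such that $\dim\partial h\le d+1$ on $Q+a$. We claim that, for sufficiently large $R$,

$$\operatorname{dist}(m(R\theta),\mathcal M)\le r'+\varepsilon,\qquad\langle\theta,m(R\theta)\rangle\ge h(\theta)-\varepsilon\qquad\text{for all }\theta\in Q+a. \tag{6}$$

Otherwise, there are $R_n\to\infty$ and $\theta_n\in Q+a$ violating (6). Along a subsequence, $\theta_n\to\theta\in Q+a$ and $\nu_{R_n\theta_n}\to\rho$. Lemma 3 gives $\rho\in\mathcal T$ and $\langle\theta,\bar\rho\rangle=h(\theta)$. Since $m(R_n\theta_n)\to\bar\rho$, both inequalities hold for large $n$, a contradiction.

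**(ii) A fixed point.** Fix such an $R$. Since $r'+\varepsilon<\tau$, (F1) and (6) show that

$$g_t(y)=\Pi\Big(m\big(R(t(p-y)+a)\big)\Big),\qquad t\in[0,1],$$

is a homotopy of maps $\mathcal M\to\mathcal M$. The map $g_0$ is constant, so $g_1$ has a fixed point $y$ by (F3). Put $x=m(R(p-y+a))\in K$. Then $y=\Pi(x)$, and hence $\|x-y\|\le r'+\varepsilon$.

**(iii) The contradiction.** Since $p\in K$, the second inequality in (6) gives $\langle p-y+a,x-p\rangle\ge-\varepsilon$. Therefore

$$\langle p-y,x-p\rangle\ge-\varepsilon(1+\operatorname{diam}K).$$

Expanding $x-y=(p-y)+(x-p)$, we obtain

$$(r'+\varepsilon)^2\ge\|p-y\|^2+2\langle p-y,x-p\rangle\ge r^2-2\varepsilon(1+\operatorname{diam}K).$$

Letting $\varepsilon\to0$ contradicts $r'<r$. □

## C Omitted Proofs in Section 5

### C.1 Equality in Theorem 5

*Proof of (b).* This covariance bound is known for classical spin systems (Dyson et al., 1978); we include a short proof. By scaling and rotation, it suffices to consider the law proportional to $e^{\kappa y_1}$ on the unit sphere $\mathbb S^d$, with $\kappa\ge0$. Its covariance is diagonal. One entry is $\operatorname{Var}(y_1)$, and the other $d$ equal

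$$B(\kappa)=\mathbb Ey_2^2=\frac{1-\mathbb Ey_1^2}{d}.$$

Conditioning on $|y_1|$ gives

$$\frac{d}{d\kappa}\mathbb Ey_1^2=\operatorname{Cov}\big(y_1^2,\ |y_1|\tanh(\kappa|y_1|)\big)\ge0,$$

because both arguments are nondecreasing functions of $|y_1|$. Thus $B'\le0$ and $B\le B(0)=1/(d+1)$.

Apply the rotation field $y_2\partial_1-y_1\partial_2$ to $y_2e^{\kappa y_1}$ and integrate over the sphere. The integral vanishes, so $\mathbb Ey_1=\kappa B$. Hence $\operatorname{Var}(y_1)=(\kappa B)'\le B$. All eigenvalues are therefore at most $1/(d+1)$, with equality at $\kappa=0$. □

*Proof of (c).* Take $\rho$ as in the proof of (a), and translate so that $\bar\rho=0$. Every point of $\mathcal M$ has norm at least $\tau$, and

$$\tau^2\le\int\|y\|^2d\rho\le\operatorname{rank}\operatorname{Cov}(\rho)\cdot\Lambda_\sigma\le\tau^2.$$

So $\operatorname{supp}\rho$ spans a subspace $E$ of dimension exactly $d+1$, and lies on the sphere $\Sigma=\{y\in E:\|y\|=\tau\}$. The mean $0$ is interior, within $E$, to the convex hull of $\operatorname{supp}\rho$. Otherwise a supporting hyperplane through $0$ would contain the support.

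Fix $s\in\Sigma$. Some positive multiple $q$ of $s$ with $\|q\|<\tau$ is a convex combination $q=\sum_i\lambda_ix_i$ of points $x_i\in\mathcal M\cap\Sigma$. For every $c\in\mathbb R^D$,

$$\sum_i\lambda_i\|x_i-c\|^2=\tau^2-\|q\|^2+\|q-c\|^2. \tag{7}$$

Put $\ell=\operatorname{dist}(q,\mathcal M)$, which is positive. Taking $c=q$ in (7) shows that $\ell<\tau$. Let $y=\Pi(q)$, and now take $c$ to be the center of the ball in (F2). Then $\|q-c\|=\tau-\ell$, and the left side of (7) is at least $\tau^2$. Hence $\|q\|\le\tau-\ell$, and

$$\tau\le\|y\|\le\|q\|+\ell\le\tau.$$

Equality in the triangle inequality gives $y=s$. Thus $\Sigma\subset\mathcal M$. By invariance of domain, $\Sigma$ is open in $\mathcal M$. It is also closed, so connectedness gives $\mathcal M=\Sigma$. □

### C.2 Proof of Theorem 7

We use the multijet transversality theorem (Golubitsky & Guillemin, 1973, Theorem II.4.13) in the following form. Fix a submanifold of codimension greater than $\ell d$ in the space of $\ell$-tuples of $1$-jets at distinct points of $N$. Then the smooth maps whose tuples of jets all avoid it form a residual set.

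**(i) Generic contact sets are affinely independent.** Suppose that the maximizers of $\langle\theta,\cdot\rangle$ on $f(N)$ are affinely dependent for some unit vector $\theta$. Then there are distinct $z_1,\dots,z_\ell$, with $3\le\ell\le D+2$, and a unit vector $\lambda\in\mathbb R^\ell$ with $\sum_i\lambda_i=0$, such that $y_i=f(z_i)$ and $J_i=Jf(z_i)$ satisfy

$$\theta^\top J_i=0,\qquad\langle\theta,y_i-y_1\rangle=0,\qquad\sum_i\lambda_iy_i=0. \tag{8}$$

For fixed $(\theta,\lambda)$, these are $\ell d+(\ell-1)+(D-1)$ independent linear conditions on the jets. Indeed, the second group constrains the components of the $y_i$ along $\theta$, and the last equation adds $D-1$ conditions on the orthogonal components.

The pair $(\theta,\lambda)$ has $(D-1)+(\ell-2)$ degrees of freedom. In each chart, the jets satisfying (8) for some pair thus form a semialgebraic set of codimension at least $\ell d+1$. Such a set is a finite union of submanifolds of at least that codimension. Intersecting over these submanifolds, countably many charts, and all $\ell$, we obtain a residual set of embeddings for which every such set of maximizers is affinely independent.

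**(ii) A long edge.** Fix one of these embeddings. Its image is infinite, so by (i) it lies in no hyperplane. Every posterior therefore has covariance rank $D>d+1$.

Let $\rho=\lim_n\nu_{\theta_n}$ be the measure from Proposition 4, where $r=\tau$ as in the proof of Theorem 5(a). It is not itself a posterior, so $\|\theta_n\|\to\infty$. Along a subsequence, $\theta_n/\|\theta_n\|\to\theta$. By Lemma 3, $\rho$ lives on the affinely independent set $F$ of maximizers of $\langle\theta,\cdot\rangle$ on $f(N)$.

The rank bound now gives $\rho=\sum_{i=1}^\ell\beta_i\delta_{y_i}$ with $\ell\le d+2$. Let $\Delta=\max_{i,j}\|y_i-y_j\|$. Then

$$\tau^2\le\operatorname{tr}\operatorname{Cov}(\rho)=\frac12\sum_{i\ne j}\beta_i\beta_j\|y_i-y_j\|^2\le\frac12\Big(1-\frac1{d+2}\Big)\Delta^2.$$

Apply Lemma 1 to the midpoint of a pair at distance $\Delta$. The resulting measure lives on $F$. By affine independence, it gives mass $1/2$ to each point of the pair. Therefore

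$$\Lambda_\sigma\ge\frac{\Delta^2}4\ge\frac{d+2}{2(d+1)}\tau^2.\qquad\square$$

## D Proof of Theorem 10

Translate so that $\phi(0)=0$. Since $\phi$ is bi-Lipschitz, its image is closed and equals $S$. Put $r=\sqrt{D\Lambda_\sigma}<\infty$. By Lemma 1 and (4), every point of $K$ is within $r$ of $S$.

**(i) The convex hull is a cylinder.** By the Arzelà–Ascoli theorem, a subsequence of the maps $z\mapsto\phi(nz)/n$ converges locally uniformly to a bi-Lipschitz map $\phi_\infty$. We claim that its image is the recession cone

$$C=\{v:tv\in K\text{ for all }t\ge0\}.$$

For $n\ge t$, we have $t\phi(nz)/n\in K$, so $\phi_\infty(z)\in C$. Conversely, given $v\in C$, choose $w_n$ with $\|\phi(nw_n)-nv\|\le r$. Then $\|w_n\|\le(\|v\|+r)/c$. Any limit point $w$ along the chosen subsequence satisfies $\phi_\infty(w)=v$.

Thus the closed convex cone $C$ is homeomorphic to $\mathbb R^d$. Its relative interior is open both in $C$ and in its span $E$, so $\dim E=d$. By invariance of domain, $C$ is open in $E$, and hence $C=E$. It follows that

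$$K=E+K_0,\qquad K_0=K\cap E^\perp.$$

The closed convex set $K_0$ has trivial recession cone, so it is compact.

**(ii) Exposed values recur.** Let $b\colon\mathbb R^d\to K_0$ be the $E^\perp$-component of $\phi$. Let $e$ be an exposed point of $K_0$, that is, the unique maximizer on $K_0$ of a linear functional on $E^\perp$.

For any $z$, apply Lemma 1 to $\phi(z)-b(z)+e\in K$. The resulting measure lives on $S\cap(E+e)$. So this set has a point within $r+\operatorname{diam}K_0$ of $\phi(z)$. Consequently, for every $z$,

$$b(z+w)=e\quad\text{for some }w\text{ with }\|w\|\le(r+\operatorname{diam}K_0)/c. \tag{9}$$

**(iii) Flatness leaves only one exposed point.** Along a subsequence, $b(z_n)\to e_0$ and $Jb(z_n)\to B$. By the hypothesis on $D^2\phi$ and Taylor's formula, $b(z_n+w)\to e_0+Bw$ locally uniformly in $w$. The limit takes values in the bounded set $K_0$, so $B=0$. By (9), every exposed point of $K_0$ equals $e_0$.

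A compact convex set with more than one point has two distinct exposed points, namely the endpoints of a diameter. Hence $K_0=\{0\}$, and $\phi$ maps into $E$.

Finally, $\langle\partial_i\partial_j\phi,\partial_k\phi\rangle$ is symmetric in $i,j$. It is antisymmetric in $j,k$ because $J\phi^\top J\phi=I_d$. It therefore vanishes. The vectors $\partial_k\phi$ span $E$, so $D^2\phi=0$ and $\phi$ is affine. □
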